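# PARETO EFFICIENT AND STRATEGY-PROOF LOCATION RULES IN THE PRESENCE OF FORBIDDEN REGIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask whether a Pareto efficient solution of the Euclidean point-objective location problem can be selected in such a way that nobody gains by misreporting a demand point. We consider deterministic rules for $m\ge 2$ agents who may report arbitrary points of $\mathbb R^n$, while the facility must lie in a closed set $X$ that is not contained in a line. For two agents, every strategy-proof and weakly Pareto efficient rule turns out to be dictatorial. For three or more agents in the plane, a nondictatorial rule of this kind exists if and only if $X$ is a Cartesian product in some orthonormal coordinates. In dimension $n\ge3$, none exists if $X$ has an interior point. No anonymity, continuity or measurability of the rule is assumed. In particular, one forbidden disc in the plane, however small, forces a dictatorship, although the coordinatewise median solves the unconstrained planar problem for every odd number of agents.

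**KEYWORDS:** Multi-objective optimization, Pareto efficiency, Forbidden regions, Location theory, Strategy-proofness, Euclidean norm.

**MSC:** 90C29, 90B85, 91B14, 52A41

## 1. INTRODUCTION

In the point-objective location problem, a facility is to be placed in a closed set $X\subseteq\mathbb R^n$ near each of the demand points $a^1,\dots,a^m\in\mathbb R^n$. For the profile $\mathbf a=(a^1,\dots,a^m)$ and the Euclidean norm, the problem reads

$$\begin{cases} g_{\mathbf a}(x)=(\|x-a^1\|,\dots,\|x-a^m\|)\to\min\\ x\in X.\end{cases}$$

Its Pareto efficient solutions are known for $X=\mathbb R^n$ and for convex $X$ (see, e.g., Durier and Michelot [6]; Ndiaye and Michelot [12]). Günther [8] studied feasible sets obtained by removing convex forbidden regions, and described all solutions when these regions are pairwise disjoint balls. In that model, demand points may lie inside the forbidden regions, as the city centers in [8, Ex. 5.4] do.

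A planner who knows the efficient set still has to choose one of its points. If the demand points are reported by interested agents, the choice should be *strategy-proof*: no agent should be able to move the facility closer by lying. Always taking a feasible point nearest to one fixed agent is a *dictatorship*. Our question is: **which forbidden regions leave room for an efficient and strategy-proof rule that is not a dictatorship?**

The unconstrained case has a long history. Moulin [11] treated the line, and Kim and Roush [10] treated continuous anonymous rules in the plane. Peters, van der Stel and Storcken [14] showed that, for $X=\mathbb R^n$ and $n,m\ge2$, an anonymous, efficient and strategy-proof rule exists only if $n=2$ and $m$ is odd, in which case it is a coordinatewise median. Van der Stel [18] studied $X=\mathbb R^2$ without anonymity, and Jia [9] recently obtained rigidity and approximation results in unconstrained Euclidean spaces.

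Constrained ranges were analyzed by Barberà, Massó and Serizawa [3]. Nehring and Puppe [13] proved that efficient strategy-proof rules on generalized single-peaked domains are almost dictatorial unless the alternatives form a median space of dimension at most two. This is the closest analogue of our result. Both works use rich families of preferences, whereas here a preference is determined by one point. Dictatorship theorems are also known for linked finite domains (Aswal, Chatterji and Sen [2]), for cycles in networks (Schummer and Vohra [17]) and, under stronger incentive conditions, for the sphere (Chatterjee, Peters and Storcken [5]). Approximation guarantees with limited locations were considered by Walsh [19]. We have not found a classification of the feasible sets for Euclidean preferences in the literature.

We obtain such a classification for all closed planar sets that are not contained in a line, and for all closed sets with interior points in higher dimensions (Theorem 5.1). This includes every finite family of pairwise disjoint closed convex forbidden regions in $\mathbb R^n$, $n\ge2$. Our main tool is a linear differential identity that strategy-proofness imposes even on discontinuous rules. In the plane, it allows us to decompose the Hessian of $\|\cdot\|^2-\operatorname{dist}(\cdot,X)^2$ along straight lines and to show that these lines cross at right angles.

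Section 2 collects facts on nearest points and location rules. In Section 3, we derive the identity and settle the case of two agents. Section 4 reduces the general case to three agents and treats the dimensions $n=2$ and $n\ge3$ in turn. Section 5 contains the classification and its consequences for forbidden regions. Open cases are listed in Section 6.

## 2. PRELIMINARIES

We write $I_m=\{1,\dots,m\}$. "Almost every" refers to Lebesgue measure unless another measure is named. Our standing assumption is:

$$n\ge2,\quad m\ge2,\quad X\subseteq\mathbb R^n\text{ is closed and not contained in a line.}\tag{2.1}$$

A set $X\subseteq\mathbb R^2$ is called a *grid* if $X=X_1\times X_2$ in some orthonormal coordinates, with closed sets $X_1,X_2\subseteq\mathbb R$.

### 2.1. Nearest points

For a nonempty closed set $Y\subseteq\mathbb R^n$, let $\operatorname{Proj}_Y(a)$ be the set of points of $Y$ nearest to $a$. Following Asplund [1], we put

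$$u_a(y):=2\langle a,y\rangle-\|y\|^2,\qquad \psi_Y(a):=\max_{y\in Y}u_a(y)=\|a\|^2-\operatorname{dist}(a,Y)^2.$$

The function $\psi_Y$ is convex, with subdifferential $2\operatorname{conv}\operatorname{Proj}_Y(a)$. We call $a$ *regular for* $Y$ if $\operatorname{Proj}_Y(a)$ is a singleton or, equivalently, if $\psi_Y$ is differentiable at $a$. Almost every point, and every point of $Y$, is regular for $Y$. If $\operatorname{Proj}_Y(a)=\{y\}$, then compactness gives

$$y^k\in Y,\quad \|y^k-a\|\to\operatorname{dist}(a,Y)\quad\Longrightarrow\quad y^k\to y.\tag{2.2}$$

We abbreviate $\psi:=\psi_X$. "Regular" without qualification means regular for $X$, and $\pi(a)$ denotes the nearest point of $X$ to a regular point $a$.

### 2.2. Location rules

A point $x\in X$ belongs to $\operatorname{WEff}(X\mid g_{\mathbf a})$ if no point of $X$ is strictly closer to every $a^i$. It belongs to $\operatorname{Eff}(X\mid g_{\mathbf a})$ if no point of $X$ is at least as close to every $a^i$ and strictly closer to one of them.

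**Definition 2.1.** *A rule is a map $F:(\mathbb R^n)^m\to X$. It is called*

- *strategy-proof if $\|F(\mathbf a)-a^i\|\le\|F(\mathbf b)-a^i\|$ whenever $\mathbf a$ and $\mathbf b$ differ only in the report of agent $i$;*
- *efficient (weakly efficient) if $F(\mathbf a)$ always belongs to $\operatorname{Eff}(X\mid g_{\mathbf a})$ (to $\operatorname{WEff}(X\mid g_{\mathbf a})$);*
- *unanimous if $F(a,\dots,a)\in\operatorname{Proj}_X(a)$ for all $a$;*
- *dictatorial if there is $i\in I_m$ with $F(\mathbf a)\in\operatorname{Proj}_X(a^i)$ for all $\mathbf a$.*

Efficiency implies weak efficiency, which implies unanimity. Given the reports of the others, the *option set* of an agent consists of the outcomes that this agent can bring about. The following facts are standard (see Barberà and Peleg [4] for the method of option sets).

**Lemma 2.1.** *Let $F$ be strategy-proof. Then:*

*1°. The option set $O$ of agent $i$ at a profile $\mathbf a$ is closed, and $F(\mathbf a)\in\operatorname{Proj}_O(a^i)$.*

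*2°. Replacing a report by the current outcome does not change the outcome.*

*3°. If the agents are partitioned into groups, and each group submits a common report, then the resulting rule for the groups is strategy-proof. It is weakly efficient if $F$ is.*

**Proof:** By strategy-proofness, the outcome is a point of $O$ at distance $\operatorname{dist}(a^i,O)$ from $a^i$. Hence a report $y\in\operatorname{cl}O$ produces the outcome $y$. This gives 1° and 2°. For 3°, replace a false common report by the true one, one member at a time. No step increases the distance to the true point. The claim on weak efficiency is immediate. $\square$

## 3. RULES FOR TWO AGENTS ($m=2$)

For a rule $G(a,b)$, we denote the two option sets by $O_1(b)$ and $O_2(a)$. As usual in mechanism design (see Rochet [16]), strategy-proofness makes $G$ a subgradient of a convex function in each variable. The next lemma exploits the compatibility of these two representations.

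**Lemma 3.1.** *Let $G$ be a strategy-proof and unanimous rule for two agents. Then $G$ is Lebesgue measurable, and the following assertions hold:*

*1°. Let $\lambda\in\,]0,1[$. For almost every $(a,b)$, the point $z=(1-\lambda)a+\lambda b$ is regular and*

$$u_c(G(a,b))+u_c(\pi(z))=u_c(G(a,z))+u_c(G(z,b))\quad\text{for all }c\in\mathbb R^n,\tag{3.1}$$

$$\langle G(a,z)-\pi(z),\,G(z,b)-\pi(z)\rangle=0.\tag{3.2}$$

*2°. For almost every $b$, the function $\psi-\psi_{O_1(b)}$ is convex.*

**Proof:** Agent 1 can report $b$, so $\|G(a,b)-a\|\le\|a-b\|+\operatorname{dist}(b,X)$. Thus $G$ is locally bounded and, by (2.2),

$$G(a,b)\to\pi(z)\quad\text{as }(a,b)\to(z,z),\text{ for regular }z.\tag{3.3}$$

Put

$$\alpha(a,b):=u_a(G(a,b))=\psi_{O_1(b)}(a),\qquad \beta(a,b):=u_b(G(a,b))=\psi_{O_2(a)}(b).$$

For fixed $a$, we have $2G(a,\cdot)=\nabla_b\beta(a,\cdot)$ almost everywhere, so $\alpha(a,\cdot)$ is measurable. Being continuous in $a$, the function $\alpha$ is jointly measurable. The set where some $\partial\alpha/\partial a_j$ fails to exist is therefore measurable, and it is null by Fubini's theorem. Outside this set, $2G=\nabla_a\alpha$. Hence $G$ is measurable, and $\nabla_a\alpha=2G=\nabla_b\beta$ as distributions on $\mathbb R^{2n}$.

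Consider the distributions

$$P_{ij}:=\frac{\partial G_i}{\partial a_j},\qquad Q_{ik}:=\frac{\partial G_i}{\partial b_k},\qquad T_{ijk}:=\frac{\partial^2G_i}{\partial a_j\partial b_k}.$$

The matrices $P=\frac12D_a^2\alpha$ and $Q=\frac12D_b^2\beta$ are symmetric and positive semidefinite. So $T$ is symmetric in all three indices. Let $\eta:=\|G\|^2$. Differentiating $\alpha=2\langle a,G\rangle-\eta$ and $\beta=2\langle b,G\rangle-\eta$ gives

$$\frac{\partial\eta}{\partial a_j}=2\sum_i a_iP_{ij},\qquad\frac{\partial\eta}{\partial b_k}=2\sum_i b_iQ_{ik}.$$

Thus $\partial^2\eta/\partial a_j\partial b_k=2\sum_i a_iT_{ijk}=2\sum_i b_iT_{ijk}$, and therefore

$$\sum_i(b-a)_i\,T_{ijk}=0.\tag{3.4}$$

By symmetry, the contraction may be taken in any index.

For $s<t$, define the linear automorphism

$$\Phi_{s,t}(a,b):=(a+s(b-a),\ a+t(b-a)).$$

For any distribution $f$, the pullback $f\circ\Phi_{s,t}$ depends smoothly on $(s,t)$, and

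$$\partial_s\partial_t(f\circ\Phi_{s,t})=\frac1{(t-s)^2}\Big[\sum_{j,k}(b-a)_j(b-a)_k\frac{\partial^2f}{\partial a_j\partial b_k}\Big]\circ\Phi_{s,t}.$$

1°. By (3.4), the last expression vanishes for $f=G_i$ and for $f=\eta$. For these $f$ and $0<s<\lambda<t<1$, we get

$$f\circ\Phi_{0,1}+f\circ\Phi_{s,t}=f\circ\Phi_{0,t}+f\circ\Phi_{s,1}.$$

Let $s,t\to\lambda$, using (3.3) and dominated convergence in the second term. Almost everywhere, it follows that

$$G(a,b)+\pi(z)=G(a,z)+G(z,b),$$

and the same identity holds for the squared norms of these four vectors. Together they give (3.1). Eliminating $G(a,b)$ between them gives (3.2).

2°. By (3.4), we have $\partial_t(P\circ\Phi_{0,t})=0$, so $P\circ\Phi_{0,t}=P$ for $t>0$. For $0<t<1$, the matrix

$$D_a(G\circ\Phi_{0,t}-G)=(1-t)\,Q\circ\Phi_{0,t}$$

is therefore positive semidefinite. Letting $t\to0$ and using (3.3), we see that $D_a^2(\psi(a)-\alpha(a,b))$ is positive semidefinite. Hence every average of $\psi-\alpha(\cdot,b)$ against a nonnegative test function of $b$ is convex. The Lebesgue differentiation theorem, applied for each $a\in\mathbb Q^n$, and continuity in $a$ give the claim. $\square$

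We now bring in efficiency. It implies that an agent who does not get a nearest point cannot affect the outcome by moving straight away from the other agent.

**Lemma 3.2.** *Let $G$ be strategy-proof and weakly efficient. For almost every $(a,b)$ with $G(a,b)\ne\pi(a)$, we have*

$$G(a-s(b-a),b)=G(a,b)\quad\text{for all rational }s>0.$$

**Proof:** Put $z:=a$ and $e:=b-a$. For almost every $(z,e)$, the point $z$ is regular and (3.1) holds for the triple $z-se,\ z,\ z+te$ whenever $s,t>0$ are rational. Fix such a pair, let $x:=\pi(z)$, and define

$$p(s):=\psi_{O_1(z)}(z-se)-u_{z-se}(x),\qquad A(s):=2\langle x-G(z-se,z),e\rangle,$$

$$q(t):=\psi_{O_2(z)}(z+te)-u_{z+te}(x),\qquad B(t):=2\langle G(z,z+te)-x,e\rangle.$$

The function $p$ is convex and nonnegative, and $A(s)$ is a subgradient at $s$. Since $x$ is the only point of $O_1(z)$ nearest to $z$, we have $p(0)=p'(0)=0$. So $A$ is nondecreasing, $A(0+)=0$ and $p(s)=\int_0^sA$. If $s>0$ and $y:=G(z-se,z)\ne x$, then

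$$0\le p(s)=u_z(y)-u_z(x)+sA(s)<sA(s).$$

The same statements hold for $q$ and $B$. In particular, $B(1)>0$ by hypothesis.

Suppose that $G(z-s_0e,z)\ne x$ for some $s_0>0$. Choose $0<\kappa<\min\{A(s_0),B(1)\}$ and put

$$s^*:=\inf\{s>0\mid A(s)>\kappa\},\qquad t^*:=\inf\{t>0\mid B(t)>\kappa\}.$$

These numbers are positive and finite, and $p(s^*)+q(t^*)<\kappa(s^*+t^*)$. For rational $s>s^*$ and $t>t^*$ close to them, we obtain

$$p(s)+q(t)<(s+t)\min\{A(s),B(t)\}.$$

For $y:=G(z-se,z+te)$, identity (3.1) now gives

$$u_{z-se}(y)-u_{z-se}(x)=p(s)+q(t)-(s+t)B(t)<0,$$

$$u_{z+te}(y)-u_{z+te}(x)=p(s)+q(t)-(s+t)A(s)<0.$$

Both agents strictly prefer $x$ to $y$, which contradicts weak efficiency. Hence $G(z-se,z)=x$ for all $s>0$, and (3.1) with $t=1$ proves the assertion. $\square$

**Theorem 3.1.** *Let (2.1) be satisfied. Every strategy-proof and weakly efficient rule $G$ for two agents is dictatorial.*

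**Proof:** We keep the notation of the proof of Lemma 3.1. Put

$$\delta(a,b):=\operatorname{dist}(a,O_1(b))-\operatorname{dist}(a,X)\ge0,$$

and let $U$ be the interior of $\{\delta>0\}$ in $\mathbb R^{2n}$.

*Step 1: $P=0$ on $U$.* By Lemma 3.2, $G\circ\Phi_{-s,1}=G$ almost everywhere on $U$ for rational $s>0$. Differentiation at $s=0$ gives $\sum_j(b-a)_jP_{ij}=0$ on $U$. Applying $\partial/\partial b_k$ and using (3.4), we get $P_{ik}=0$ on $U$.

*Step 2: For almost every $b$, the set $O_1(b)$ is $X$ or a singleton.* Call $b$ *good* if it is regular for $X$ and for all $O_2(a)$ with $a\in\mathbb Q^n$. Almost every $b$ is good. Fix a good $b$. By (2.2), $G(a,\cdot)$ is continuous at $b$ for rational $a$. Since $\delta$ is 2-Lipschitz in $a$, both $\delta$ and $\alpha$ are jointly continuous at $(a,b)$ for every $a$.

If $\delta(a,b)>0$, then $U$ contains a product of balls around $a$ and $b$. By Step 1, $\alpha(\cdot,b')$ is affine on the first ball for almost every $b'$ in the second. By continuity, this also holds for $b'=b$.

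Assume that $O_1(b)\ne X$, and let $W$ be a component of the nonempty open set $\{a\mid\delta(a,b)>0\}$. Then $\alpha(\cdot,b)$ is affine on $W$, so there is $y\in O_1(b)$ with $\alpha(a,b)=u_a(y)$ on $\operatorname{cl}W$. Consider

$$N:=\{a\mid y\notin\operatorname{Proj}_X(a)\}=\bigcup_{x\in X\setminus\{y\}}\{a\mid\|a-x\|<\|a-y\|\}.$$

We have $W\subseteq N$. On $\operatorname{bd}W$ we have $\delta(\cdot,b)=0$, so $N\cap\operatorname{bd}W=\emptyset$. Two of the half-spaces in this union intersect unless their normals $x-y$ point in opposite directions. As $X$ is not contained in a line, $N$ is connected. Hence $W=N\supseteq X\setminus\{y\}$. Since $\delta(\cdot,b)$ vanishes on $O_1(b)$, we conclude that $O_1(b)=\{y\}$.

*Step 3: Conclusion.* Let $B_1$ be the set of good points $b$ with $O_1(b)=X$, and let $B_2$ be the set of the other good points. Put $Y:=\bigcap_aO_2(a)$, a closed subset of $X$.

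If $b\in B_2$, then $G(\cdot,b)\equiv\pi(b)$, so $\operatorname{dist}(b,Y)=\operatorname{dist}(b,X)$. If $b\in B_1$, then for all $x\in X$,

$$\|x-b\|=\|G(x,b)-b\|\le\operatorname{dist}(b,Y).$$

Thus every point of $\operatorname{cl}B_1\cap\operatorname{cl}B_2$ is equidistant from all points of $X$. Such points lie in an affine subspace of codimension two, whose complement is connected and dense. Since $\operatorname{cl}B_1\cup\operatorname{cl}B_2=\mathbb R^n$, one of $B_1,B_2$ is dense.

If $B_2$ is dense, then $Y=X$ and agent 2 is a dictator. If $B_1$ is dense, then each $x\in X$ belongs to $\operatorname{Proj}_{O_2(x)}(b)$ for a dense set of points $b$. This forces $O_2(x)=\{x\}$. So $O_1(b)=X$ for all $b$, and agent 1 is a dictator. $\square$

## 4. RULES FOR SEVERAL AGENTS ($m>2$)

By a *majority rule* we mean a strategy-proof rule $H$ for three agents whose outcome lies in $\operatorname{Proj}_X(a)$ whenever two agents report $a$. It need not be symmetric in the agents. Fixing any one report gives a rule to which Lemma 3.1 applies.

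The following reduction uses the classical argument with winning coalitions.

**Lemma 4.1.** *Let (2.1) be satisfied. If there is a nondictatorial, strategy-proof and weakly efficient rule $F$, then there is a weakly efficient majority rule.*

**Proof:** Call a nonempty set $S\subseteq I_m$ *winning* if, for every $x\in X$, the outcome is $x$ whenever all members of $S$ report $x$. The set $I_m$ is winning, and no singleton is, because $F$ is not dictatorial.

For $\emptyset\ne S\ne I_m$, the rule for the two groups $S$ and $I_m\setminus S$ has a dictator by Lemma 2.1 (3°) and Theorem 3.1. Suppose that it is $S$. If the members of $S$ report $x\in X$ and the outcome is $y$, then all other reports can be replaced by $y$ without changing the outcome. Hence $y=x$. So $S$ or its complement is winning.

Split a minimal winning set into nonempty parts $S_1,S_2$, and let $S_3$ be the set of remaining agents. Neither $S_1$ nor $S_2$ is winning. Therefore $S_2\cup S_3$ and $S_1\cup S_3$ are winning, and $S_3\neq\emptyset$. Any two of the three groups, acting together, have the option set $X$. By Lemma 2.1, the rule for $S_1,S_2,S_3$ is a weakly efficient majority rule. $\square$

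### 4.1. Problems in the plane ($n=2$)

In the plane, efficiency is no longer needed at this stage.

**Theorem 4.1.** *Let (2.1) be satisfied with $n=2$. If there is a majority rule $H$, then $X$ is a grid.*

The proof rests on the following lemma. For a line $L$, we denote a unit normal by $\nu_L$ and the length measure on $L$ by $\mathcal H^1_L$.

**Lemma 4.2.** *Under the assumptions of Theorem 4.1, there is a unit vector $e$ such that almost every line $\ell$ with direction $e$ has the following property. On the open half-plane $\Pi$ to the left of $\ell$, the distributional Hessian of $\psi$ is*

$$D^2\psi=\int\nu_L\otimes\nu_L\;\mathcal H^1_L\;d\kappa(L),$$

*where $\kappa$ is a nonnegative measure concentrated on a family of lines in which any two distinct lines that meet in $\Pi$ are orthogonal.*

**Proof:** *Step 1: Choice of the line.* Let $O_3(a,b)$ be the option set of agent 3, so that $\psi_{O_3(a,b)}(c)=u_c(H(a,b,c))$. By Lemma 3.1, this is measurable in $(a,b)$ for each $c$. Lemma 3.1 (2°), applied to $(c,a)\mapsto H(a,b,c)$ for each $b$, and Fubini's theorem show that $\psi-\psi_{O_3(a,b)}$ is convex for almost every $(a,b)$. We also apply (3.1) to $H(\cdot,\cdot,c)$ for every rational $c$, and use the continuity of $\psi_{O_3(a,b)}$.

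It follows that, for almost every $(z,v)$, the points $z+\mathbb Qv$ have all the properties listed below. Fix $v\ne0$ for which almost every $z$ is suitable, put $e:=v/\|v\|$, and let $\ell=z+\mathbb Rv$ for a suitable $z$.

Choose orthonormal coordinates with $z=0$, $e=(1,0)$ and $\Pi=\{c_2>0\}$. This changes $\psi$ only by an affine function. Put $a_r:=(r,0)$ and $\Sigma:=\|v\|\mathbb Q$. For $r\in\Sigma$, the point $a_r$ is regular, and we set $x_r:=\pi(a_r)$. For $s<t$ in $\Sigma$, we set

$$Y_{s,t}:=O_3(a_s,a_t),\qquad\gamma_{s,t}:=\psi_{Y_{s,t}}.$$

Then $\psi-\gamma_{s,t}$ is convex, and for $s<r<t$ in $\Sigma$,

$$\gamma_{s,t}(c)+u_c(x_r)=\gamma_{s,r}(c)+\gamma_{r,t}(c)\quad\text{for all }c\in\mathbb R^2.\tag{4.1}$$

*Step 2: An integral representation.* The set $Y_{s,t}$ contains $x_s$ and $x_t$. Each of agents 1 and 2 can copy the report of the other, so every $y\in Y_{s,t}$ satisfies

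$$u_{a_s}(y)\ge u_{a_s}(x_t),\qquad u_{a_t}(y)\ge u_{a_t}(x_s).\tag{4.2}$$

In particular, $Y_{s,t}$ is compact. By (2.2), it shrinks to $x_r$ as $s\uparrow r$ and $t\downarrow r$, for $r\in\Sigma$. Combining (4.2) with $u_{a_t}(y)-u_{a_s}(y)=2(t-s)\langle y,e\rangle$ and the regularity of $a_s,a_t$, we see that $x_s$ is the only leftmost and $x_t$ the only rightmost point of $Y_{s,t}$. We also get

$$0\le u_{a_s}(x_s)-u_{a_s}(y)\le u_{a_s}(x_s)-u_{a_s}(x_t)\le2(t-s)\langle x_t-x_s,e\rangle.$$

Let $\varphi_{s,t}(c):=\gamma_{s,t}(c)-u_c(x_s)$, and let $h_{s,t}$ be the support function of $K_{s,t}:=2\operatorname{conv}(Y_{s,t}-x_s)$. The last estimate yields

$$|\varphi_{s,t}(c)-h_{s,t}(c-a_s)|\le2(t-s)\langle x_t-x_s,e\rangle.\tag{4.3}$$

By (4.1), $\varphi_{s,t}=\varphi_{s,r}+\varphi_{r,t}$. Passing to recession functions gives $K_{s,t}=K_{s,r}+K_{r,t}$, so the perimeters of these sets are additive.

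Traverse the upper boundary arc of $K_{s,t}$ from $0$ to $2(x_t-x_s)$. Where the outer normal is $(\cos\theta,\sin\theta)$, the unit tangent is

$$\nu(\theta):=(\sin\theta,-\cos\theta).$$

Let $S_{s,t}$ be the distribution of $\theta\in[0,\pi]$ under arc length. Its mass is at most the perimeter of $K_{s,t}$. For $w\in\Pi$, the function $\langle\cdot,w\rangle$ first increases and then decreases along the arc. Hence

$$h_{s,t}(w)=\int\langle\nu(\theta),w\rangle_+\,dS_{s,t},\qquad 2(x_t-x_s)=\int\nu(\theta)\,dS_{s,t}.$$

With $r_j:=j\|v\|/k!$, consider the measures $\sum_{j\in\mathbb Z}\delta_{r_j}\otimes S_{r_j,r_{j+1}}$ on $\mathbb R\times[0,\pi]$, where $\delta_r$ is the Dirac measure. By additivity of the perimeters, they are locally uniformly bounded as $k\to\infty$. Let $\mu$ be the vague limit of a subsequence. Since the sets $Y_{s,t}$ shrink to points, $\mu(\{r\}\times[0,\pi])=0$ for $r\in\Sigma$.

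Summing (4.3) over the partition of $[s,t]$ gives an error of at most $2\|v\|\langle x_t-x_s,e\rangle/k!$. In the limit, for $c\in\Pi$,

$$\varphi_{s,t}(c)=\int_{s<r<t}\langle\nu(\theta),c-a_r\rangle_+\,d\mu,\qquad 2(x_t-x_s)=\int_{s<r<t}\nu(\theta)\,d\mu.\tag{4.4}$$

*Step 3: Orthogonality.* Disintegrate $\mu$ as $d\mu=d\mu_r(\theta)\,d\sigma(r)$, and put

$$V_r(\xi):=\int_{[0,\xi[}\nu\,d\mu_r,\qquad W_r(\zeta):=\int_{]\zeta,\pi]}\nu\,d\mu_r.$$

For $c\in\Pi$, let $\theta_c(r)\in\,]0,\pi[$ be the polar angle of $c-a_r$. Almost every $c\in\Pi$ is regular for all $Y_{s,t}$ and, by Fubini's theorem, satisfies $\mu(\{\theta=\theta_c(r)\})=0$. For such $c$, let $y_{s,t}:=H(a_s,a_t,c)$. From (4.4), we get

$$2(y_{s,t}-x_s)=\int_s^tW_r(\theta_c(r))\,d\sigma,\qquad 2(x_t-y_{s,t})=\int_s^tV_r(\theta_c(r))\,d\sigma.$$

Differentiating (4.1) gives $y_{s,t}+x_r=y_{s,r}+y_{r,t}$. Inserting this into (4.1) gives

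$$\langle x_r-y_{s,r},\,y_{r,t}-x_r\rangle=0.$$

So the integral of $V_r(\theta_c(r))$ over an interval with endpoints in $\Sigma$ is orthogonal to the integral of $W_r(\theta_c(r))$ over any adjacent such interval on its right. By subtraction, adjacency can be dropped. Consequently,

$$\langle V_r(\theta_c(r)),W_{r'}(\theta_c(r'))\rangle=0\quad\text{for }\sigma\otimes\sigma\text{-almost all }r<r'.$$

We use this for a countable dense set of such points $c$. For $r<r'$, the map $c\mapsto(\theta_c(r),\theta_c(r'))$ is a homeomorphism of $\Pi$ onto $\{0<\xi<\zeta<\pi\}$. Moreover, $V_r$ is left-continuous and $W_{r'}$ is right-continuous. Thus, for $\sigma\otimes\sigma$-almost all $r<r'$,

$$\langle V_r(\xi),W_{r'}(\zeta)\rangle=0\quad\text{whenever }0<\xi<\zeta<\pi.$$

Taking differences in $\xi$ and $\zeta$, we find that the signed measure $\cos(\theta'-\theta)\,d\mu_r(\theta)\,d\mu_{r'}(\theta')$ vanishes on $\{0<\theta<\theta'<\pi\}$. Hence the open set

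$$\{r<r',\quad0<\theta<\theta'<\pi,\quad\theta'-\theta\ne\pi/2\}$$

is $\mu\otimes\mu$-null, and so it contains no pair of points of $\operatorname{supp}\mu$.

For $0<\theta<\pi$, let $L(r,\theta)$ be the line through $a_r$ with direction angle $\theta$. Two distinct such lines with $r\le r'$ meet in $\Pi$ exactly when $r<r'$ and $\theta<\theta'$. Therefore distinct lines coming from $\operatorname{supp}\mu$ are orthogonal whenever they meet in $\Pi$.

*Step 4: Passage to $\psi$.* By (4.1), $\gamma_{s,t}$ increases as $[s,t]$ grows. Its limit is $\gamma:=\psi_Y$, where $Y\subseteq X$ is the closure of the union of all $Y_{s,t}$. The integrands in the first formula of (4.4) with $\theta\in\{0,\pi\}$ are affine on $\Pi$. By monotone convergence,

$$D^2\gamma=\int_{\mathbb R\times]0,\pi[}\nu(\theta)\otimes\nu(\theta)\;\mathcal H^1_{L(r,\theta)}\,d\mu\quad\text{on }\Pi.\tag{4.5}$$

The function $\rho:=\psi-\gamma$ is convex and nonnegative. It vanishes at every $a_r$ with $r\in\Sigma$, hence on $\ell$. A finite convex function that is constant on a line is constant on all parallel lines, so $\rho=\rho(c_2)$. We distinguish two cases.

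*Case 1:* $\rho=0$ on $\Pi$. Then (4.5) and Step 3 prove the lemma.

*Case 2:* $\rho(d)>0$ for some $d>0$. Then $\rho$ has positive slopes on $]d,\infty[$. Since $\rho$ vanishes on $Y$, this set lies below height $d$.

Let $c$ be regular with $c_2>d$. Both convex summands of $\psi=\gamma+\rho$ are differentiable at $c$. The point $y=\frac12\nabla\gamma(c)$ of $Y$ nearest to $c$ satisfies $\pi(c)=y+(0,\tau)$, where $\tau=\frac12\rho'(c_2)>0$. Hence

$$\rho(c_2)=\|c-y\|^2-\|c-\pi(c)\|^2=2\tau(c_2-y_2)-\tau^2.$$

So $y_2=\frac12\partial\gamma/\partial c_2$ depends only on $c_2$, and $\gamma(c)=f_1(c_1)+f_2(c_2)$ on $\{c_2>d\}$.

Now take two points of differentiability of $\gamma$ on one vertical line above height $d$. Their nearest points in $Y$ have the same first coordinate and lie below height $d$. If these were different, the higher one would be strictly closer to both points. So they coincide, and $f_2$ is affine.

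Thus $\partial^2\gamma/\partial c_2^2=0$ on $\{c_2>d\}$. Every line in (4.5) enters this half-plane, so $\mu$-almost all of these lines are vertical. Finally, $D^2\rho$ is a superposition of horizontal lines with weight $\rho''\ge0$. This gives the required representation by vertical and horizontal lines. $\square$

**Proof of Theorem 4.1:** For $R\in\mathbb N$, choose $\ell$ as in Lemma 4.2 such that $\Pi$ contains the open disc $B(0,R+R^2)$. Consider two lines of the family that meet $B(0,R)$ and form an angle $\vartheta$ with $\sin\vartheta>2/R$. They intersect within distance $2R/\sin\vartheta<R^2$ of a point of $B(0,R)$. So they meet in $\Pi$ and are orthogonal.

Let $\omega_R$ be a unit normal of one line of the family that meets $B(0,R)$, or any unit vector if there is none. Let $\omega_R^\perp$ be its rotation by a right angle. Every line $L$ of the family that meets $B(0,R)$ then satisfies $|\langle\nu_L,\omega_R\rangle\langle\nu_L,\omega_R^\perp\rangle|\le2/R$. Hence, as measures on $B(0,R)$,

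$$|\partial_{\omega_R}\partial_{\omega_R^\perp}\psi|\le\tfrac2R\,\Delta\psi.$$

The measure $\Delta\psi$ is locally finite. Along a subsequence, $\omega_R\to\omega$, and we obtain $\partial_\omega\partial_{\omega^\perp}\psi=0$ on $\mathbb R^2$.

In the coordinates given by $\omega,\omega^\perp$, we therefore have $\psi(c)=\psi_1(c_1)+\psi_2(c_2)$. The regular points form a product set, and the nearest-point map is $\frac12(\psi_1'(c_1),\psi_2'(c_2))$. Its range is $X$, so $X$ is a grid. $\square$

### 4.2. Problems in higher dimensions ($n>2$)

**Theorem 4.2.** *Let $n\ge3$, and let $X\subseteq\mathbb R^n$ be closed with $\operatorname{int}X\ne\emptyset$. Then there is no weakly efficient majority rule.*

**Proof:** Assume that $\widetilde H$ is such a rule and that $0\in\operatorname{int}X$.

*Step 1: Reduction to $\mathbb R^n$.* If $X$ contains the convex hull of the reports, then every weakly efficient point lies in this hull. Otherwise its projection onto the hull would be strictly closer to all reports. So for fixed $a,b,c$ and large $k$, the point $k\widetilde H(a/k,b/k,c/k)$ lies in $\operatorname{conv}\{a,b,c\}$.

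Let $H(a,b,c)$ be its limit along a fixed free ultrafilter on $\mathbb N$. The defining conditions of a majority rule pass to the limit. Thus $H$ is a majority rule for the feasible set $\mathbb R^n$, and

$$H(a,b,c)\in\operatorname{conv}\{a,b,c\}.\tag{4.6}$$

*Step 2: All option sets of $H$ are convex* (compare [15] for the planar case). Fix one report and let $G$ be the rule for the other two agents. Now $\psi-\psi_O=\operatorname{dist}(\cdot,O)^2$. By Lemma 3.1 (2°), $O_2(a)$ is convex for almost every $a$, and for such $a$ the map $G(a,\cdot)$ is 1-Lipschitz. So $\operatorname{dist}(a,O_1(b))=\|a-G(a,b)\|$ is 1-Lipschitz in $b$ for almost every $a$, hence for all $a$.

Since $\operatorname{dist}(\cdot,O_1(b))^2$ is convex for almost every $b$, it is convex for every $b$. This proves the claim. In particular, $H$ is 1-Lipschitz in each report, and (3.2) holds without exceptional points.

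*Step 3: Critical angles.* Fix $y\in\mathbb R^n$ and let agent $k$ report $y$. Let the other two agents, in a fixed order, report $p,q\ne y$. Denote the option set of the second by $C(p)$ and that of the first by $C'(q)$.

The convex set $C(p)$ contains $y$ and $p$. It lies in the closed ball with center $p$ and radius $\|p-y\|$, because the agent at $p$ could report $y$. By (4.6), the gradient of $\operatorname{dist}(\cdot,C(p))^2$ at $q$ lies in the span of $p-y$ and $q-y$. Hence $C(p)$ is invariant under rotations about the line through $y$ and $p$.

The outcome is $y$ exactly when $q-y$ belongs to the normal cone of $C(p)$ at $y$. By the properties just listed, this means

$$\angle(p,y,q)\ge\Theta(p)$$

for some $\Theta(p)\in[\pi/2,\pi]$. In the same way, it means $\angle(p,y,q)\ge\Theta'(q)$.

Let $\Theta(p)\le\vartheta<\pi$. If $\angle(p,y,q)=\angle(p',y,q)=\vartheta$, then $\Theta'(q)\le\vartheta$, and so $\Theta(p')\le\vartheta$. Since $n\ge3$, such a point $q$ exists whenever $\angle(p,y,p')\le2(\pi-\vartheta)$. Repeating this step, we get $\Theta(p')\le\vartheta$ for all $p'\neq y$. Thus $\Theta$ and $\Theta'$ equal one constant $\Theta_k$, which may depend on $y$.

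By polarity, the tangent cones of $C(p)$ and $C'(q)$ at $y$ are circular cones around $p-y$ and $q-y$, with half-aperture

$$\vartheta_k:=\Theta_k-\pi/2.$$

We have $\vartheta_k>0$. Otherwise both option sets would lie on rays from $y$, and the outcome would be $y$ even for $\angle(p,y,q)=\pi/4$.

*Step 4: All critical angles equal $3\pi/4$.* Take orthonormal vectors $e,w$. By (3.2),

$$\langle H(y-e,y,y+\varepsilon w)-y,\ H(y,y+e,y+\varepsilon w)-y\rangle=0.$$

At a point of a closed convex set, the directional derivative of the metric projection is the projection onto the tangent cone (Zarantonello [20]). After division by $\varepsilon\downarrow0$, the two vectors therefore converge to

$$\sin\vartheta_2\,(-\cos\vartheta_2\,e+\sin\vartheta_2\,w)\quad\text{and}\quad\sin\vartheta_1\,(\cos\vartheta_1\,e+\sin\vartheta_1\,w).$$

Their orthogonality gives $\vartheta_1+\vartheta_2=\pi/2$. The same holds for the other two pairs of agents. Hence $\Theta_1=\Theta_2=\Theta_3=3\pi/4$ at every point $y$.

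Finally, let $a,b,c$ form an equilateral triangle and put $y:=H(a,b,c)$. By Lemma 2.1 (2°) and Step 3, any two vertices different from $y$ subtend an angle of at least $3\pi/4$ at $y$. If $y$ is a vertex, the angle is $\pi/3$. Otherwise the three angles sum to at most $2\pi<9\pi/4$. Both cases are contradictory. $\square$

## 5. APPLICATION TO LOCATION PROBLEMS WITH FORBIDDEN REGIONS

We can now state the classification.

**Theorem 5.1.** *Let (2.1) be satisfied, and let the agents report arbitrary points of $\mathbb R^n$.*

*1°. If $m=2$, then every strategy-proof and weakly efficient rule is dictatorial.*

*2°. If $n=2$ and $m\ge3$, then the following statements are equivalent:*

- *(a) There is a nondictatorial, strategy-proof and weakly efficient rule.*
- *(b) There is a nondictatorial, strategy-proof and efficient rule.*
- *(c) $X$ is a grid.*

*3°. If $n\ge3$ and $\operatorname{int}X\ne\emptyset$, then every strategy-proof and weakly efficient rule is dictatorial.*

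**Proof:** Assertion 1° is Theorem 3.1. Assertion 3° and the implication (a) $\Rightarrow$ (c) follow from Lemma 4.1 together with Theorems 4.2 and 4.1, respectively. Since (b) $\Rightarrow$ (a) is clear, it remains to prove (c) $\Rightarrow$ (b).

Let $X=X_1\times X_2$, and let $z$ be the coordinatewise median of $a^1,a^2,a^3$. For $k=1,2$, let $F_k(\mathbf a)$ be the point of $X_k$ nearest to $z_k$. If there are two such points, take the one on the side of $a^j_k$, where $j\in I_m$ is the smallest index with $a^j_k\ne z_k$. If there is no such index, take the smaller point.

*The rule is not dictatorial,* since any two of the first three agents can enforce any point of $X$.

*The rule is strategy-proof.* It suffices to consider one coordinate. Suppose that a lie of agent $i$ changes its value from $y_k$ to $y_k'$, which is strictly closer to $a_k^i$. Assume that $y_k'>y_k$, the other case being symmetric, and put $w:=(y_k+y_k')/2$. Then $a^i_k>w$, and the old and new medians satisfy $z_k\le w\le z_k'$. An agent above the median cannot raise it, so $z_k=z_k'=w$. The tie was originally resolved downward although $a_k^i>w$. So it was resolved by an agent $j<i$, who also resolves it after the lie. This is a contradiction.

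*The rule is efficient.* For any $v\in\mathbb R^2$ and each $k$, at least two of the first three agents satisfy $v_k(a_k^i-z_k)\le0$. One of them therefore satisfies $\langle v,a^i-z\rangle\le0$. By separation, $z\in\operatorname{conv}\{a^1,a^2,a^3\}$, so $u_z$ is a convex combination of the functions $u_{a^i}$.

Let $y:=F(\mathbf a)\in\operatorname{Proj}_X(z)$, and let $y'\in X$ be at least as good for every agent. Then $y'\in\operatorname{Proj}_X(z)$, so $y'$ differs from $y$ only in tied coordinates. The first agent whose report differs from $z$ in a coordinate with $y_k'\neq y_k$ would strictly prefer $y$. Hence there is no such agent, and $g_{\mathbf a}(y')=g_{\mathbf a}(y)$. $\square$

For the feasible sets studied in [8], the answer can be read off from the forbidden regions.

**Corollary 5.1.** *Let $n,m\ge2$ and $l\ge1$. Let $D_1,\dots,D_l\subsetneq\mathbb R^n$ be closed convex sets with nonempty interior, and put $X:=\mathbb R^n\setminus\bigcup_{i\in I_l}\operatorname{int}D_i$.*

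*1°. If all $D_i$ are bounded, then every strategy-proof and weakly efficient rule is dictatorial. The regions may overlap.*

*2°. If the $D_i$ are pairwise disjoint, then a nondictatorial, strategy-proof and (weakly) efficient rule exists if and only if $n=2$, $m\ge3$, and the $D_i$ are parallel strips or half-planes.*

**Proof:** In both cases the open set $\mathbb R^n\setminus\bigcup_iD_i$ is nonempty, in the second case because $\mathbb R^n$ is connected. So $\operatorname{int}X\ne\emptyset$. By Theorem 5.1, we only have to decide when a planar set $X$ of this form is a grid.

The complement of a grid is $(U_1\times\mathbb R)\cup(\mathbb R\times U_2)$ with open sets $U_1,U_2\subseteq\mathbb R$. If it is nonempty, it is unbounded. This proves 1°.

In case 2°, the components of the complement of $X$ are the convex sets $\operatorname{int}D_i\ne\mathbb R^2$. None of them contains two crossing lines, so $U_1$ or $U_2$ must be empty. The regions are then parallel strips or half-planes. Conversely, removing such regions leaves a grid. $\square$

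**Example 5.1.** Let $m\ge3$ be odd. On $X=\mathbb R^2$, the coordinatewise median of all reports is strategy-proof and efficient. Its Fermat–Weber cost $\sum_i\|x-a^i\|$ is at most $\sqrt2$ times the minimum (see Goel and Hann-Caruthers [7]).

Now forbid one open disc of arbitrarily small radius. By Corollary 5.1, every strategy-proof and weakly efficient rule has a dictator, who decides even when all demand points are far from the disc. If the dictator is at one feasible point and all other agents are at a second one, the cost is $m-1$ times the minimum.

The last example shows that weak efficiency cannot be relaxed to unanimity.

**Example 5.2.** Let $X=\mathbb R^2\setminus B((0,-2),1)$. If $a_2\le0$, let $G(a,b)$ be a point of $\operatorname{Proj}_X(a)$ chosen independently of $b$. If $a_2>0$, put

$$G(a,b):=(a_1,\operatorname{median}\{0,a_2,b_2\}).$$

Then $O_1(b)=X\cap\{y\mid y_2\le\max\{0,b_2\}\}$, while $O_2(a)$ is a point or a vertical segment. Each agent receives a nearest point of its option set. So $G$ is strategy-proof and unanimous, but it is not dictatorial.

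## 6. CONCLUSION

We determined when a (weakly) Pareto efficient solution of the Euclidean point-objective location problem can be selected by a deterministic strategy-proof rule without a dictator. Among closed planar sets that are not contained in a line, this is possible exactly for grids and at least three agents. For closed sets with interior points in dimension at least three, it is impossible for every $m\ge2$. In particular, it is impossible in the model with forbidden balls of [8] whenever $n,m\ge2$.

Two questions remain open here. The first concerns sets with empty interior when $n\ge3$ and $m\ge3$. Lemma 4.1 reduces this case to majority rules, but the proof of Theorem 4.2 needs an interior point. The second concerns the variant in which the demand points must themselves lie in $X$. Our proofs use reports inside the forbidden regions, and the answer for this variant must be different, since the coordinatewise median of three reports is then feasible for every convex planar set.
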